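# A Short Deterministic Proof of the Subquadratic Bound for Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matroid intersection asks for a largest set that is independent in each of two matroids on $n$ elements. Blikstad, van den Brand, Mukhopadhyay and Nanongkai [STOC 2021] showed that subquadratically many independence queries suffice: $\tilde O(n^{9/5})$ with randomization and $\tilde O(n^{11/6})$ without. Their proof and its later refinements chain three algorithms, the last of which has separate randomized and deterministic versions.

We prove both bounds with one deterministic algorithm that has two short stages. The only external theorem we need is the classical one on augmenting paths. The algorithm makes $O(nr^{3/4}\log^3 n)$ queries, where $r$ is the size of the answer. Up to logarithmic factors this matches the best known randomized bound, and it improves the deterministic bound $\tilde O(nr^{5/6})$.

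## 1 Introduction

**Matroid intersection.** Let $\mathcal M_1=(V,\mathcal I_1)$ and $\mathcal M_2=(V,\mathcal I_2)$ be matroids with $|V|=n$. We seek a largest set in $\mathcal I_1\cap\mathcal I_2$, and write $r$ for its size. An *independence query* tests whether a chosen set is independent in a chosen one of the two matroids. The cost of an algorithm is the number of queries it makes.

**Previous work.** Polynomial algorithms go back to Edmonds [Edm70] and Lawler [Law75]. Cunningham [Cun86] obtained $O(nr^{3/2})$ queries. Nguyễn [Ngu19] and Chakrabarty, Lee, Sidford, Singla and Wong [CLS+19] lowered this to $\tilde O(nr)$ using binary search. The first subquadratic exact algorithms are due to Blikstad, van den Brand, Mukhopadhyay and Nanongkai [BBMN21]. They have three stages:

1. the augmenting-set approximation algorithm of [CLS+19];
2. the fast implementation of Cunningham's algorithm;
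3. a reachability algorithm for the last augmenting paths, which classifies vertices as heavy or light, either by sampling or by a slower deterministic method.

Blikstad [Bli21] improved the first stage, reaching $\tilde O(nr^{3/4})$ randomized and $\tilde O(nr^{5/6})$ deterministic queries. To our knowledge these remain the best bounds; see [EN26, Table 1].

The simplest proof we can assemble from the literature replaces the first stage by an auction algorithm of Blikstad and Tu [BT25] or Huang and Kobayashi [HK26]. It still needs the other two stages. For $r=\Theta(n)$, these auctions give a $(1-\varepsilon)$-approximation with $\tilde O(n/\varepsilon^2)$ queries. Skipping the second stage would thus cost $\tilde O(n/\varepsilon^2+\varepsilon n^{5/2})$, which is never subquadratic.

**Our results.** We use two stages and no randomness.

> **Theorem 1.1.** There is a deterministic algorithm for matroid intersection that makes $O(nr^{3/4}\log^3 n)$ independence queries.

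This bound is $\tilde O(n^{7/4})$, so it gives both parts of the main theorem of [BBMN21]. Since $r\le n$, it is also $O(n^{6/5}r^{3/5})$, so it gives the rank-dependent forms of both parts as well. The proof needs no augmenting sets, no monotonicity of distances under augmentation, and no concentration bounds.

**Technical overview.** Theorem 1.1 follows from the next two theorems by taking $L\approx r^{3/4}$.

> **Theorem 1.2 (Augmentation).** Given a common independent set $S$, one can deterministically find a larger one, or conclude that none exists, with $O(n\sqrt r\log^3 n)$ queries.

> **Theorem 1.3 (Approximation).** Given a positive integer $L\ge r^{2/3}$, one can deterministically find a common independent set of size at least $r-r/L$ with $O(nL\log n)$ queries.

### 1.1 Proof idea for Theorem 1.2: Sharing neighbors in a binary tree

We keep the heavy/light framework and the reverse search of [BBMN21]. In its deterministic version, each vertex outside $S$ stores $h$ out-neighbors that have not been reached yet, or all of them if there are fewer. The difficulty is that many vertices may store the same neighbor, and all of them need a replacement when it is reached. The minimum-load rule of [BBMN21], also used in [Wat26], is shown there to cost $\tilde O(n\sqrt{rh})$ queries.

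Our rule puts the vertices into groups and lets each group find each neighbor only once. A vertex that can find nothing new for its group moves to one of two subgroups, which are filled one after the other. One counting inequality then bounds the cost by $\tilde O(nh)$, so sampling is no longer needed.

### 1.2 Proof idea for Theorem 1.3: Sweeping up and down

We place the elements on levels and repeatedly sweep one local operation up the levels and back down. While $S$ is far from optimal, each upward sweep makes many exchanges on low levels, and this cannot go on for long. Moreover, any exchange propagates to the bottom during the downward sweep, where it enlarges $S$. So one loop does the work of the first two stages above.

Levels and exchanges come from auction and push-relabel algorithms [FZ95, SI95, FM12]. The closest is that of [HK26]: the main invariants in our Lemmas 4.1 and 4.2 are forms of their Lemmas 3.5 and 3.3. Counting exchanges per sweep follows [ALT21, BT25, HK26], and the thin-level argument of Lemma 4.3 follows [BT25]. Raising elements plays the role of the distance updates in [CLS+19, Ngu19], and alternating sweeps are familiar from Tarjan's wave method for flows [Tar84]. What we add is a local operation for which both kinds of progress hold.

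### 1.3 Organization

Section 2 collects standard facts. Section 3 proves Theorem 1.2 from a categorization lemma. Section 4 proves Theorems 1.3 and 1.1. Section 5 proves the categorization lemma.

## 2 Preliminaries

**Matroids.** We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$, and use the elementary properties of bases, circuits and span [Sch03, Chapter 39]. In particular, if $I$ is independent and $I+e$ is not, then $I+e$ contains a unique circuit. For each $f$ on this circuit, $I+e-f$ is independent and has the same span as $I$. We assume $n\ge2$ and $r\ge1$; the case $r=0$ is detected with $2n$ queries.

**Exchange graph.** For $S\in\mathcal I_1\cap\mathcal I_2$, let $\bar S=V\setminus S$ and $U=S\cup\{s,t\}$, where $s$ and $t$ are new vertices. The directed bipartite graph $G(S)$ on $U\cup\bar S$ has the following edges for each $v\in\bar S$:

- $(u,v)$, if $u\in S+s$ and $S+v-u\in\mathcal I_1$;
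- $(v,u)$, if $u\in S+t$ and $S+v-u\in\mathcal I_2$.

Here removing $s$ or $t$ from $S+v$ has no effect. A *chord* of a path is an edge from one of its vertices to a later, non-consecutive one.

> **Claim 2.1 (Augmenting paths; [Law75], [Cun86, Section 2]).** If $G(S)$ has no $(s,t)$-path, then $|S|=r$. If $Q$ is the set of inner vertices of a chordless $(s,t)$-path, then $S\triangle Q$ is a common independent set of size $|S|+1$.

**Queries.** We use one primitive, which we call a *search*.

> **Claim 2.2 (Binary search; [CLS+19, Ngu19]).** Let $I$ be independent in one of the matroids, let $e\in V\setminus I$, and let $X\subseteq I\cup\{s,t\}$. With $O(\log n)$ queries one can find $x\in X$ such that $I+e-x$ is independent, or learn that there is none.

*Proof.* A nonempty $Y\subseteq X$ contains such an $x$ if and only if $(I+e)\setminus Y$ is independent. Indeed, both conditions hold if $I+e$ is independent, and otherwise both say that $Y$ meets the circuit of $I+e$. So we can halve $X$ repeatedly. ∎

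In particular, one search finds an in-neighbor, or an out-neighbor, of $v\in\bar S$ in any prescribed subset of $U$, if there is one.

## 3 Algorithm for augmentation

In this section we prove Theorem 1.2. Apart from Lemma 3.1, the argument is that of [BBMN21, Section 3]; we give it in full.

### 3.1 Categorizing heavy and light vertices

Let $h=\lceil\sqrt{|U|}\,\rceil=O(\sqrt r)$. We grow a set $F\subseteq U$ of vertices reached from $s$, and call the vertices of $U\setminus F$ *live*. Each $v\in\bar S$ has a growing set $N_v$ of known out-neighbors, which starts empty and never contains more than $h$ live vertices. We call $v$ *heavy* if $N_v$ contains $h$ live vertices, and *light* otherwise.

> **Lemma 3.1.** There is a deterministic procedure Refill that enlarges the sets $N_v$ so that, afterwards, every light $v$ has all its live out-neighbors in $N_v$. However $F$ grows between calls, all calls together make $O(nh\log^2 n)$ searches.

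We prove this in Section 5.

### 3.2 Augmenting path algorithm

> **Algorithm 1: Augmentation.** Set $F=\{s\}$. While $t\notin F$, run the following *phase*.
>
> 1. Call Refill.
> 2. Let $R$ consist of $t$ and the heavy vertices. Process each vertex of $R$ once, including those added along the way.
>    - For $v\in\bar S$: search for an in-neighbor of $v$ outside $R$ and add it to $R$. Repeat until the search fails.
>    - For $u\in U$: add to $R$ every $v$ with $u\in N_v$.
> 3. If $R\cap F=\emptyset$, stop and report that there is no $(s,t)$-path.
> 4. Otherwise, Step 2 has found a path from $F$ to $t$ or to a heavy vertex $v$. Add $t$ to $F$ in the first case, and add $N_v$ to $F$ in the second.

**Correctness.** Every vertex of $F$ is reachable from $s$ along edges we have found. So once $t\in F$, we know an $(s,t)$-path.

Suppose instead that $R\cap F=\emptyset$, and consider an edge $(a,b)$ with $b\in R$. If $b\in\bar S$, then $a\in R$ by Step 2. If $b\in U$, then $b$ is live, so either $a$ is heavy or $b\in N_a$, and again $a\in R$. Thus no edge enters $R$. Since $t\in R$ and $s\notin R$, there is no $(s,t)$-path.

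**Post-processing.** Every chord of the path has an end in $\bar S$. Take each $v\in\bar S$ still on the path in turn. Search for an in-neighbor before its predecessor and for an out-neighbor after its successor, and shortcut the path along any chord found, until both searches fail. Each success shortens the path, and shortcuts create no new chords. So $O(n)$ searches make the path chordless.

**Number of queries.** Every phase except the last adds $h$ vertices to $F$, so there are at most $|U|/h+1=O(\sqrt r)$ phases. In Step 2, each vertex of $\bar S$ has at most one failed search, and each successful search enlarges $R$. So this step makes $O(n)$ searches per phase. With Lemma 3.1, the total is $O(n\sqrt r\log^2 n)$ searches. Claims 2.1 and 2.2 now give Theorem 1.2. ∎

*Remark.* The algorithm only asks whether a vertex of $\bar S$ has a neighbor in a given subset of $U$. It therefore also solves the abstract reachability problem of [BBMN21], deterministically and with $\tilde O(n^{3/2})$ queries.

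## 4 Algorithm for fast matroid intersection

We now prove Theorem 1.3 and deduce Theorem 1.1.

Each element $e$ has a *level* $\ell(e)\in\{0,\dots,L\}$. To *raise* $e$ is to increase its level by one. We write $V_j$, $V_{\le j}$ and $V_{>j}$ for the elements whose level is equal to, at most, and greater than $j$. The sets $S_j$, $S_{\le j}$ and $S_{\ge j}$ are defined in the same way within $S$. The algorithm also stores a set $B_j$ for each level, which will be an $\mathcal M_1$-basis of $V_{\le j}$.

> **Algorithm 2: Sweeps.** Start with $S=B_{-1}=\emptyset$ and every element on level $0$. A *round* visits levels $0,1,\dots,L-1$ (the *upward sweep*) and then $L-1,\dots,1,0$ (the *downward sweep*). Return $S$ after the first round in which $|S|$ does not grow.
>
> A *visit* to level $j$ has three steps.
>
> 1. For each $e\in V_j\setminus S$ in turn:
>    - If $S_{\ge j}+e\notin\mathcal I_2$, raise $e$.
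>    - Otherwise, if $(B_{j-1}\cup S_j)+e\in\mathcal I_1$, *insert* $e$ into $S$ and, when $j>0$, *evict* from $S$ an element of $S_{j-1}$ whose removal makes $S$ independent in $\mathcal M_2$.
> 2. Call $f\in S_j$ *replaceable* if $(B_{j-1}\cup S_j)+e-f\in\mathcal I_1$ for some $e\in V_j\setminus S$. Simultaneously raise all elements of $S_j$ that are not replaceable.
> 3. Set $B_j=B_{j-1}\cup S_j$.

**Invariants.** We need one lemma for each matroid. Let $P_i$ denote the span of $S_{\ge i}$ in $\mathcal M_2$.

> **Lemma 4.1.** An element to evict always exists. After every raise and every insertion (with its eviction), $S\in\mathcal I_2$ and $V_{>i}\subseteq P_i$ for all $i\ge0$. A visit to level $j$ does not change $P_i$ for any $i<j$.

*Proof.* We use induction on the operations. An element raised from level $j$ lies in $P_j$, as required. Among the sets $S_{\ge i}$, the raise can only enlarge $S_{\ge j+1}$.

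An element $e$ inserted on level $j$ lies outside $P_j$. If $j=0$, then $S+e\in\mathcal I_2$. If $j>0$, then $e\in P_{j-1}\setminus P_j$. So $S+e$ has an $\mathcal M_2$-circuit, which lies in $S_{\ge j-1}+e$ and meets $S_{j-1}$. The elements that may be evicted are exactly those of $S_{j-1}$ on this circuit. Exchanging one of them for $e$ preserves $P_i$ for $i<j$, and removes nothing from $S_{\ge i}$ for $i\ge j$. In all cases no $P_i$ shrinks. ∎

> **Lemma 4.2.**
> (a) Every circuit of $\mathcal M_1$ has an element outside $S$ among its elements of highest level. In particular, $S\in\mathcal I_1$.
> (b) From the end of a visit to level $j$ until the next visit to that level, $B_j$ is an $\mathcal M_1$-basis of $V_{\le j}$.

*Proof.* We work in $\mathcal M_1$ and use induction on the visits. Only visits to level $i$ change $V_{\le i}$, so it suffices to check (b) at the end of a visit. Consider a visit to level $j$. Throughout it, $B_{j-1}$ is a basis of $V_{\le j-1}$.

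*Step 1.* Evicting an element, or raising an element outside $S$, preserves (a). Inserting $e$ could violate (a) only for a circuit through $e$ inside $(V_{\le j-1}\cup S_j)+e$. But then $B_{j-1}\cup S_j$ would span $e$, and $e$ would not be inserted.

After Step 1, let $I=B_{j-1}\cup S_j$. A circuit in $I$ would meet $S_j$ and so violate (a). Hence $I$ is independent. Every remaining $e\in V_j\setminus S$ failed the second test against a subset of $I$, so $I$ spans it. Thus $I$ is a basis of $V_{\le j}$.

*Steps 2 and 3.* If $f$ is not replaceable, then $I-f$ spans $V_{\le j}-f$ but not $f$. So $f$ lies on no circuit inside $V_{\le j}$. Every circuit through $f$ therefore already reaches above level $j$, and raising $f$ preserves (a). Finally, deleting such elements from both $I$ and $V_{\le j}$ leaves a basis of what remains, which gives (b). ∎

**Progress.** The next two lemmas are the two kinds of progress described in Section 1.2.

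> **Lemma 4.3.** Let $1\le k\le L$ be an integer. If an upward sweep makes $m$ evictions from levels below $k$, then $r-|S|\le r/k+m$ at the end of that sweep.

*Proof.* Choose $j<k$ with $|S_j|\le r/k$. By Step 3, each element of $B_j$ was in $S_i$, for some $i\le j$, when the sweep left level $i$. It is still there unless it was evicted, so $|B_j|\le|S_{\le j}|+m$.

A common independent set has at most $|B_j|$ elements in $V_{\le j}$ by Lemma 4.2, and at most $|S_{\ge j}|$ elements in $V_{>j}$ by Lemma 4.1. Hence
$$r\le |S_{\le j}|+m+|S_{\ge j}|=|S|+|S_j|+m. \qquad ∎$$

> **Lemma 4.4.** If a round makes an eviction, then $|S|$ grows in that round.

*Proof.* Let $j$ be the lowest level from which the round evicts an element, say $f$. It suffices to show that the round inserts an element on level $j$. By the choice of $j$, that insertion comes without an eviction, so it increases $|S|$.

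Suppose there is no insertion on level $j$. The round visits this level twice, and $f$ is evicted in between. Since $f$ stayed on level $j$ in the first visit, it was replaceable by some $e\in V_j\setminus S$. Since $e$ stayed too, $e\notin P_j$.

Between the two visits only higher levels are visited. This leaves $V_j$, $B_{j-1}$ and $P_j$ unchanged, while $S_j$ loses $f$ and gains nothing. So in the second visit, $S_{\ge j}+e\in\mathcal I_2$ and $(B_{j-1}\cup S_j)+e\in\mathcal I_1$. Then $e$ is inserted, a contradiction. ∎

**Correctness.** The output is a common independent set by Lemmas 4.1 and 4.2. By Lemma 4.4, the last round makes no eviction. Lemma 4.3 with $k=L$ then gives $|S|\ge r-r/L$.

**Number of rounds.** Let $k=\lceil\sqrt L\,\rceil$. The sum $\sum_{f\in S}\min\{\ell(f),k\}$ never decreases and is at most $rk$. It grows by one whenever an element of level below $k$ is evicted, since the inserted element is one level higher. So there are at most $rk$ such evictions in the whole run.

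If the algorithm runs for $k^2$ rounds, then one of their upward sweeps makes at most $r/k$ such evictions. After that sweep $r-|S|\le 2r/k$, by Lemma 4.3. Every later round except the last increases $|S|$. As $r\le L^{3/2}$, the number of rounds is at most $k^2+2r/k+1=O(L)$.

**Number of queries.** Consider a visit that starts with $q$ elements on its level. Step 1 makes at most $2q$ queries and $q$ searches. For Step 2, take each $e\in V_j\setminus S$ and search for an unmarked $f\in S_j$ that $e$ can replace. Mark it, and repeat until the search fails. This marks exactly the replaceable elements, with at most $q$ searches in all.

Over one sweep, the values of $q$ sum to at most $n$ plus the number of raises in that sweep. There are $O(L)$ sweeps and at most $nL$ raises overall. The total is $O(nL\log n)$ queries, which proves Theorem 1.3. ∎

*Proof of Theorem 1.1.* Greedily find an inclusion-maximal common independent set, using at most $2n$ queries, and let $g$ be its size. It spans every element in one of the two matroids, so $g\le r\le2g$.

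Apply Theorem 1.3 with $L=\lceil(2g)^{3/4}\rceil$. This takes $O(nr^{3/4}\log n)$ queries and gives $|S|\ge r-r^{1/4}$. Then apply Theorem 1.2 until it reports that $S$ is maximum. This takes at most $r^{1/4}+1$ calls, each of $O(n\sqrt r\log^3 n)$ queries. ∎

## 5 Algorithm for heavy/light categorization

It remains to prove Lemma 3.1.

Take a complete binary tree of depth $D=\lceil\log_2 n\rceil$. A node $x$ at depth $i$ has *capacity* $c_x=2^{D-i}$. It also has a set $Z_x\subseteq U$, initially empty, that records the neighbors found at $x$. All vertices of $\bar S$ start at the root. Their positions and the sets $Z_x$ are kept from one call to the next.

> **Algorithm 3: Refill.** While some light vertex $v$ sits at a node $x$, search for a live out-neighbor of $v$ outside $N_v\cup Z_x$.
>
> - If one is found, add it to both $N_v$ and $Z_x$.
> - Otherwise $v$ leaves $x$. If $x$ is a leaf, $v$ leaves the tree for good. If not, the first $c_x/2$ vertices ever to leave $x$ go to its left child, and all later ones go to its right child.

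By induction on depth, at most $c_x$ vertices ever enter $x$. Each element of $Z_x$ lies in $N_v$ for one of these vertices $v$. Since only light vertices search, $N_v$ never has more than $h$ live elements. Therefore
$$Z_x\text{ contains at most }c_xh\text{ live vertices at any time.}\tag{1}$$

**Correctness.** When Refill ends, every light vertex $v$ has left the tree through some leaf $x$. It was the only vertex to enter $x$, so $Z_x\subseteq N_v$. Its last search thus showed that $N_v$ contains all its live out-neighbors. This stays true as $F$ grows.

**Cost analysis.** Let $x$ have left child $y$ and right child $z$. We claim that, at the end of the run,
$$|Z_y|+|Z_z|\le|Z_x|+c_xh.\tag{2}$$

When a vertex $v$ leaves $x$, all its live out-neighbors outside $N_v$ belong to $Z_x$. So *whatever $v$ finds later was already in $Z_x$ when $v$ left $x$*. In particular, $Z_y\cup Z_z\subseteq Z_x$.

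Now let $u\in Z_y\cap Z_z$, and consider the moment when the first vertex enters $z$. Every vertex that ever enters $y$ has left $x$ by then, so $u$ is already in $Z_x$. Also, $u$ is still live, because it is found at $z$ afterwards. Applying (1) at this moment gives $|Z_y\cap Z_z|\le c_xh$, and (2) follows.

The capacities at each depth sum to $2^D<2n$, and the set at the root has at most $|U|$ elements. By (2), the sets $Z_x$ at depth $i$ have total size at most $|U|+2nhi$. Each successful search adds a new element to one set $Z_x$, so the number of successful searches is at most
$$(D+1)\,(|U|+2nhD)=O(nh\log^2 n).$$
Each vertex fails at most once per depth, so at most $n(D+1)$ searches fail. This proves Lemma 3.1. ∎

## 6 Open problems

Does Theorem 1.3 hold without the assumption $L\ge r^{2/3}$? That would give a $(1-\varepsilon)$-approximation with $\tilde O(n/\varepsilon)$ independence queries for every $\varepsilon$, as is known for rank queries [CLS+19].

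For the exact problem, the bottleneck is a single long augmenting path: a polynomial improvement of Theorem 1.2 would improve Theorem 1.1. The conjecture of [BBMN21] that $\tilde O(n^{3/2})$ is the tight bound for $r=\Theta(n)$ remains open.

## References

- **[ALT21]** S. Assadi, S. C. Liu, R. E. Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. SOSA 2021.
- **[BBMN21]** J. Blikstad, J. van den Brand, S. Mukhopadhyay, D. Nanongkai. Breaking the quadratic barrier for matroid intersection. STOC 2021. arXiv:2102.05548.
- **[Bli21]** J. Blikstad. Breaking $O(nr)$ for matroid intersection. ICALP 2021. arXiv:2105.05673.
- **[BT25]** J. Blikstad, T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. SOSA 2025. arXiv:2410.14901.
- **[CLS+19]** D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla, S. C. Wong. Faster matroid intersection. FOCS 2019. arXiv:1911.10765.
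- **[Cun86]** W. H. Cunningham. Improved bounds for matroid partition and intersection algorithms. *SIAM J. Comput.* 15 (1986), 948–957.
- **[Edm70]** J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970, 69–87.
- **[EN26]** A. Ene, H. L. Nguyen. A faster scaling algorithm for maximum weight matroid intersection. arXiv:2611.15822, 2026.
- **[FM12]** A. Frank, Z. Miklós. Simple push-relabel algorithms for matroids and submodular flows. *Japan J. Ind. Appl. Math.* 29 (2012).
- **[FZ95]** S. Fujishige, X. Zhang. An efficient cost scaling algorithm for the independent assignment problem. *J. Oper. Res. Soc. Japan* 38 (1995), 124–136.
- **[HK26]** C.-C. Huang, Y. Kobayashi. Auction-based algorithms for matroid intersection: near-linear query complexity and constant-pass semi-streaming. arXiv:2609.38685, 2026.
- **[Law75]** E. L. Lawler. Matroid intersection algorithms. *Math. Program.* 9 (1975), 31–56.
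- **[Ngu19]** H. L. Nguyễn. A note on Cunningham's algorithm for matroid intersection. arXiv:1904.04129, 2019.
- **[Sch03]** A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
- **[SI95]** M. Shigeno, S. Iwata. A dual approximation approach to weighted matroid intersection. *Oper. Res. Lett.* 18 (1995), 153–156.
- **[Tar84]** R. E. Tarjan. A simple version of Karzanov's blocking flow algorithm. *Oper. Res. Lett.* 2 (1984).
- **[Wat26]** M. Watanabe. Subquadratic-query algorithms for finding another maximum matroid intersection. arXiv:2609.18199, 2026.
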